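# Entropy Bounds for Random Switching on Completely Unimodal Hypercubes

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the expected number of iterations of random switching algorithms on completely unimodal pseudo-Boolean functions of $n$ variables. The Random Multiple Switches Algorithm switches each improving direction independently with probability $1/2$. Björklund, Sandberg and Vorobyov bounded it by $O(2^{0.775n})$, and Hansen, Paterson and Zwick by about $(3/2)^n$. We allow any switching probability $0<\rho<1$ and prove the bound $18n^3b(\rho)^n$, where

$$b(\rho)=1+\frac{(1-\rho)^{1-\rho}}{(2-\rho)^{2-\rho}}.$$

For $\rho\le 1/n$ this is $O(n^3(5/4)^n)$. The same bound follows for the Random Single Switch Algorithm (Random-Edge), whose best published bound was about $1.80^n$. An algorithm that first draws the *number* of switches uniformly makes $(5/4)^{n+o(n)}$ iterations or fewer in expectation.

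We also use the algorithms with $\rho<1/2$ to analyze the original one, and bound it by $O(1.384^n)$. With initial random sampling its bound improves from $O(2^{0.46n})$ to $O(2^{0.4n})$.

## 1 Introduction

A *completely unimodal pseudo-Boolean function* (CUPBF) has exactly one local maximum on every face of the Boolean hypercube. Directing each edge towards its better endpoint gives an acyclic unique sink orientation, and every such orientation arises this way. These objects abstract linear programming on combinatorial cubes, and strategy improvement for binary Markov decision processes and stochastic games.

The Kalai-Ludwig (Random-Facet) algorithm maximizes a CUPBF in $e^{2\sqrt n}$ expected steps (Gärtner 2002). Hansen & Zwick (2026) give an algorithm that takes $e^{\sqrt{(2+o(1))n}}$, and Baligács, Disser & Mosis (2026) show that every algorithm needs $n^{\Omega(\log n)}$ queries. Much less is known about the simplest algorithms, which repeatedly switch a random set of improving directions. They are the subject of this paper.

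### 1.1 Bounds for the Algorithms

The main theorem of Björklund, Sandberg & Vorobyov (2002, Thm. 3.2) bounds the Random Multiple Switches Algorithm (RMSA) by $2^{0.775n}\approx1.71^n$ for large $n$. We extend it to RMSA($\rho$), which switches each improving direction with probability $\rho$, and we lower the base. The table also lists the Random Single Switch Algorithm (RSSA) and the Uniform Size Switches Algorithm (USSA), defined in Section 2.2. All bounds are on the expectation and hold for every CUPBF.

| Algorithm | Best published bound known to us | This paper |
|---|---|---|
| RMSA($\rho$), $0<\rho<1$ | only $\rho=1/2$ treated | $18n^3b(\rho)^n$ (Thm. 3.4) |
| RMSA($\rho$), $\rho\le1/n$ | – | $O(n^3\,1.25^n)$ (Thm. 3.4) |
| RSSA | about $1.80^n$ | $18n^3\,1.25^n$ (Thm. 4.1) |
| USSA | – | $1.25^{n+o(n)}$ (Thm. 4.2) |
| RMSA | about $1.5^n$ | $O(1.384^n)$ (Thm. 5.1) |
| RMSA with sampling | $O(1.376^n)$ | $O(1.32^n)$ (Thm. 6.1) |

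The bounds $1.80^n$ and $1.5^n$ are due to Hansen, Paterson & Zwick (2014). The bound $1.376^n$ is Theorem 5.1 of Björklund et al. (2002). We do not obtain the base $5/4$ for the original RMSA, and we prove no lower bounds.

### 1.2 The Method and Its Sources

Mansour & Singh (1999) and Björklund et al. (2002) measure progress by the number of vertices skipped in one iteration. We give a vertex with $k$ improving directions the weight $\lambda^k$, so the total weight is $(1+\lambda)^n$. The bound of Hansen et al. (2014) for the RMSA is this total at $\lambda=1/2$. To allow smaller $\lambda$, we follow the entropy of the current vertex through many iterations.

The main new step is Lemma 3.2. It shows that this entropy must grow whenever it is less than a certain multiple of the expected number of improving directions.

Two auxiliary arguments adapt known ideas. Lemma 3.1 is a subadditivity argument of the kind used for graph entropy (Körner 1986). It is applied to the cube packing associated with a unique sink orientation (Schurr 2004). The Cauchy-Schwarz step in Lemma 3.3 is the one behind the guessing inequality of Arıkan (1996).

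## 2 Preliminaries

### 2.1 Completely Unimodal Functions

Throughout, $f:\{0,1\}^n\to\mathbb R$ is an injective CUPBF, which is to be maximized. On every face it has a unique local maximum and a unique local minimum (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988).

For $A\subseteq\{1,\dots,n\}$, let $v\oplus A$ be the vertex $v$ with the coordinates in $A$ inverted. The set of *improving directions* of $v$ is

$$S(v)=\{i: f(v\oplus\{i\})>f(v)\}.$$

The *preferred value* of coordinate $i$ at $v$ is $d_i(v)=1-v_i$ if $i\in S(v)$, and $d_i(v)=v_i$ otherwise.

Williamson Hoke (1988) proved that $v\mapsto S(v)$ is a bijection onto the subsets of $\{1,\dots,n\}$. In particular,

$$\sum_v\lambda^{|S(v)|}=(1+\lambda)^n. \tag{1}$$

Now let $u\ne v$, and apply this theorem to the smallest face containing both vertices. It gives a coordinate $i$ with $u_i\ne v_i$ that lies in exactly one of $S(u)$ and $S(v)$; see also Szabó & Welzl (2001). Thus

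$$u\neq v\quad\Longrightarrow\quad u_i\ne v_i\ \text{ and }\ d_i(u)=d_i(v)\ \text{ for some } i. \tag{2}$$

### 2.2 Three Random Switching Algorithms

A *switching rule* gives, for each vertex $v$, a distribution on the sets $A\subseteq S(v)$. We require $\Pr[A\neq\emptyset]>0$ whenever $S(v)\ne\emptyset$. A *trial* draws $A$ and moves to $v\oplus A$. An *iteration* is a trial with $A\ne\emptyset$. Empty trials only simplify the analysis, since discarding them amounts to conditioning on $A\ne\emptyset$.

The vertex $v$ is the unique minimum of the face $\{v\oplus A:A\subseteq S(v)\}$, so every iteration increases $f$. We write $T(v)$ for the expected number of iterations from $v$ to the maximum. We consider three rules.

1. **RMSA($\rho$)** puts each element of $S(v)$ into $A$ independently with probability $\rho\in(0,1)$. An iteration of RMSA($1/2$) switches a uniformly random nonempty subset of $S(v)$. This is the original RMSA, also called Random-Jump or randomized policy iteration.
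2. **RSSA** switches one uniformly random element of $S(v)$. It is also called Random-Edge.
3. **USSA** draws $j$ uniformly from $\{0,\dots,|S(v)|\}$, and then draws $A$ uniformly among the $j$-element subsets of $S(v)$.

### 2.3 Entropy and a Useful Inequality

Logarithms are binary. We write $H$ for entropy, $h$ for the binary entropy function, and $D(\pi\|p)$ for relative entropy. We use their standard properties (Cover & Thomas 2006).

For $0<\rho<1$, put $\sigma=1-\rho$ and

$$c_\rho=(1+\sigma)\log(1+\sigma)-\sigma\log\sigma,\qquad \beta_\rho=\frac{\log(1+\sigma)}{\log(1/\sigma)}.$$

Then $b(\rho)=1+2^{-c_\rho}$. The derivative of $c_\rho$ with respect to $\sigma$ is $\log(1+1/\sigma)>0$, and $c_\rho\to2$ as $\rho\to0$. Hence $0<c_\rho<2$, and $c_\rho\ge2-\rho\log3$ for $\rho\le1/2$. Also $\ln(1+\sigma)\le1$ and $\ln(1/\sigma)\ge\rho$. These facts give

$$1+\beta_\rho\le 2/\rho,\qquad\qquad b(\rho)\le\tfrac54\cdot3^{\rho}\quad\text{for }\rho\le\tfrac12. \tag{3}$$

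**Lemma 2.1** *For $0<\rho<1$ and $0\le q\le1$,*

$$(1+\beta_\rho)\,h(\sigma q)-\beta_\rho\, h(q)\ \ge\ c_\rho\, q.$$

**Proof.** Write $\beta=\beta_\rho$. The case $q=0$ is trivial. For $q>0$, let $\Gamma(q)$ be the left-hand side divided by $q$. Since $yh'(y)-h(y)=\log(1-y)$, for $0<q<1$ we have

$$q^2\,\Gamma'(q)=g(q):=(1+\beta)\log(1-\sigma q)-\beta\log(1-q).$$

Let $q^*=1/(1+\sigma)$. Then $g(0)=0$, and $g(q^*)=\beta\log(1/\sigma)-\log(1+\sigma)=0$.

The derivative $g'(q)$ has the sign of the increasing linear function $\beta-(1+\beta)\sigma+\sigma q$. By Rolle's theorem, this function vanishes in $(0,q^*)$. So $g<0$ on $(0,q^*)$ and $g>0$ on $(q^*,1)$, and $\Gamma$ is smallest at $q^*$. Finally $\sigma q^*=1-q^*$, so $\Gamma(q^*)=h(q^*)/q^*=c_\rho$. □

## 3 Multiple Switches with an Arbitrary Probability

A bound of about $2^{0.78n}$ for the RMSA first appeared in the setting of Markov decision processes (Mansour & Singh 1999). That proof and the one of Björklund et al. (2002) use the fact that one trial at a vertex with $k$ improving directions spreads over $2^k$ vertices. In other words, it creates $k$ bits of entropy.

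For RMSA($\rho$), one trial creates only $h(\rho)k$ bits, so a small $\rho$ looks like a poor choice. Over many trials the comparison changes. The entropy must accumulate to about $c_\rho k$ bits, and $c_\rho$ increases to $2$ as $\rho$ decreases.

We first turn (2) into an entropy inequality.

**Lemma 3.1** *For any random vertex $X$ and any finitely valued random variable $Y$,*

$$H(X\mid Y)\le\sum_{i=1}^nH\big(X_i\mid Y,d_i(X)\big).$$

**Proof.** By conditioning on each value of $Y$, it suffices to treat constant $Y$. For each $i$ and each $e\in\{0,1\}$, let $r_{i,e}$ be the law of $X_i$ given $d_i(X)=e$. Choose it arbitrarily if this event has probability zero. Take $2n$ independent bits $\omega_{i,e}$ with laws $r_{i,e}$.

To each vertex $v$ assign the event that $\omega_{i,d_i(v)}=v_i$ for all $i$. Its probability is $r(v)=\prod_i r_{i,d_i(v)}(v_i)$. By (2), these events are pairwise disjoint, so $\sum_v r(v)\le1$. Gibbs' inequality now gives

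$$H(X)\le \mathbb E[-\log r(X)]=\sum_iH\big(X_i\mid d_i(X)\big).\qquad\square$$

The next lemma is the key step.

**Lemma 3.2** *Let $X$ be any random vertex, let $k=\mathbb E|S(X)|$, and let $Y$ result from $X$ by one trial of RMSA($\rho$). Then*

$$(1+\beta_\rho)\big(H(Y)-H(X)\big)\ \ge\ c_\rho k-H(X).$$

**Proof.** Realize the trial by independent bits $\xi_1,\dots,\xi_n$, which are independent of $X$ and equal to $1$ with probability $\rho$. Coordinate $i$ is switched if $i\in S(X)$ and $\xi_i=1$. Define

$$W_i=\big((Y_j)_{j\ne i},\ d_i(X)\big),\qquad q_i=\Pr[\,i\in S(X)\mid W_i\,].$$

Then $\sum_i\mathbb E q_i=k$, and $\xi_i$ is independent of the pair $(X,W_i)$.

Fix a value of $W_i$, and let $e$ be the value of $d_i(X)$ that it specifies. Given this value, the pair $(X_i,Y_i)$ equals

- $(e,e)$ with probability $1-q_i$,
- $(1-e,e)$ with probability $\rho q_i$,
- $(1-e,1-e)$ with probability $\sigma q_i$.

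Consequently

$$H(Y_i\mid W_i)=\mathbb E\,h(\sigma q_i),\qquad H(X_i\mid Y_i,W_i)=\mathbb E\big[h(q_i)+q_ih(\rho)-h(\sigma q_i)\big].$$

By the chain rule, and because conditioning does not increase entropy,

$$H(Y)\ \ge\ \sum_iH(Y_i\mid W_i)=\sum_i\mathbb E\,h(\sigma q_i). \tag{4}$$

Next, $H(Y\mid X)=kh(\rho)$, so $H(X\mid Y)=H(X)+kh(\rho)-H(Y)$. The pair $(Y,d_i(X))$ carries the same information as $(Y_i,W_i)$. Lemma 3.1 therefore gives $H(X\mid Y)\le\sum_iH(X_i\mid Y_i,W_i)$. Cancelling $kh(\rho)$ on both sides, we get

$$H(Y)-H(X)\ \ge\ \sum_i\mathbb E\big[h(\sigma q_i)-h(q_i)\big]. \tag{5}$$

Add $\beta_\rho$ times (5) to (4), and apply Lemma 2.1 to each $q_i$. This yields

$$(1+\beta_\rho)H(Y)-\beta_\rho H(X)\ge c_\rho k,$$

which is the claim. □

**Remark.** The constant $c_\rho$ in this lemma cannot be increased. Take $f(x)=\sum_i2^ix_i$, and let the $X_i$ be independent and equal to $0$ with probability $1/(1+\sigma)$. Then $H(Y)=H(X)=c_\rho k$.

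The following lemma converts entropy into progress. It applies to any switching rule. The random vertex $X$ in it may come from a different rule, at a cost measured by relative entropy. We use this freedom in Sections 4 and 5.

**Lemma 3.3** *Fix a switching rule, and let $p_{v,t}$ be the law of the vertex reached from $v$ after $t$ trials. Let $\mu$ be a positive weight function on the vertices with $\sum_w\mu(w)\le5^n\min_w\mu(w)$. Let $m$ and $K$ be numbers. Suppose that for every vertex $v$ there are an integer $t\ge0$ and a random vertex $X$, with law $\pi$, such that*

1. *the first $t$ trials from $v$ contain at most $m$ iterations in expectation;*
2. *$H(X)+\mathbb E\log\mu(X)-D(\pi\|p_{v,t})\ge-K$.*

*Then for every $v$,*

$$T(v)\le 3n(m+1)2^K\,\Phi(v),\qquad\text{where}\quad\Phi(v)=\sum_{w:\,f(w)\ge f(v)}\mu(w).$$

**Proof.** Fix $v$, take the corresponding $t$ and $X$, and write $p=p_{v,t}$. List the vertices of value at least $f(v)$ in increasing order as $x_1=v,x_2,\dots$. Put $G(x_j)=\mu(x_1)+\dots+\mu(x_j)$. All sums below range over these vertices. They support $p$, and by condition 2 they also support $\pi$.

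For $j\ge2$ we have $\mu(x_j)/G(x_j)\le\ln\big(G(x_j)/G(x_{j-1})\big)$. Hence

$$\sum_x\frac{\mu(x)}{G(x)}\le1+n\ln5\le3n.$$

Condition 2 and Jensen's inequality give

$$-K\le2\,\mathbb E\log\frac{\sqrt{\mu(X)p(X)}}{\pi(X)}\le2\log\sum_x\sqrt{\mu(x)p(x)}.$$

By the Cauchy-Schwarz inequality,

$$2^{-K}\le\sum_xp(x)G(x)\cdot\sum_x\frac{\mu(x)}{G(x)}\le3n\sum_xp(x)G(x). \tag{6}$$

Let $C=3n(m+1)2^K$. We prove $T(v)\le C\Phi(v)$ by downward induction on $f(v)$. We claim that every listed vertex $x$ satisfies

$$T(x)\le1+C\big(\Phi(v)-G(x)\big).$$

If $x$ is the maximum, then $T(x)=0$ and $G(x)=\Phi(v)$. Otherwise one iteration leads from $x$ to a vertex $y$ with $f(y)>f(x)\ge f(v)$. The induction hypothesis applies to $y$, and $\Phi(y)\le\Phi(v)-G(x)$. This proves the claim.

By the Markov property, condition 1 and (6),

$$T(v)\le m+\sum_xp(x)T(x)\le m+1+C\Phi(v)-\frac{C\,2^{-K}}{3n}=C\Phi(v).\qquad\square$$

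**Theorem 3.4** *For every $0<\rho<1$, every $n$-dimensional CUPBF and every initial vertex $v$, the expected number of iterations of RMSA($\rho$) satisfies*

$$T(v)\ \le\ 18n^3\sum_{w:\,f(w)\ge f(v)}2^{-c_\rho|S(w)|}\ \le\ 18n^3\left(1+\frac{(1-\rho)^{1-\rho}}{(2-\rho)^{2-\rho}}\right)^{n}.$$

*In particular, if $n\ge2$ and $\rho\le1/n$, then $T(v)\le54n^3(5/4)^n$.*

**Proof.** Let $\mu(w)=2^{-c_\rho|S(w)|}$. By (1), the total weight is $b(\rho)^n$. Its ratio to the smallest weight is $(1+2^{c_\rho})^n\le5^n$.

Let $X_t$ be the vertex reached from $v$ after $t$ trials. Sum Lemma 3.2 over the first $t_0$ trials. Since $H(X_0)=0$ and $H(X_{t_0})\le n$,

$$\sum_{t<t_0}\big(c_\rho\mathbb E|S(X_t)|-H(X_t)\big)\le(1+\beta_\rho)n.$$

So for every integer $t_0\ge1$ there is a $t<t_0$ with

$$H(X_t)+\mathbb E\log\mu(X_t)\ \ge\ -\frac{(1+\beta_\rho)n}{t_0}. \tag{7}$$

Take $t_0=\lceil(1+\beta_\rho)n\rceil$ and $X=X_t$. The relative entropy in Lemma 3.3 is zero, so condition 2 holds with $K=1$.

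By (3), $t\le2n/\rho$. Each trial is nonempty with probability at most $\rho n$, so condition 1 holds with $m=2n^2$. Since $3n(2n^2+1)\cdot2\le18n^3$, Lemma 3.3 gives the first inequality. The second follows from (1), and the last statement from (3). □

For example, $b(1/3)<1.326$, $b(1/4)<1.303$ and $b(1/10)<1.269$.

## 4 The Single Switch and Uniform Size Algorithms

For the RSSA, Björklund et al. (2002, Thm. 4.2) proved the bound $2^{n-(1-\varepsilon)\log n}$. Gärtner & Kaibel (2007) improved it, and Hansen et al. (2014) reduced the base to about $1.80$. The RSSA is not polynomial: Matoušek & Szabó (2006) gave a superpolynomial lower bound, which Hansen & Zwick (2016) raised to $2^{\Omega(\sqrt{n\log n})}$.

The factor $18n^3$ in Theorem 3.4 does not depend on $\rho$, so we can pass to the limit.

**Theorem 4.1** *From any vertex of any $n$-dimensional CUPBF, the RSSA makes at most $18n^3(5/4)^n$ iterations in expectation.*

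**Proof.** Fix $f$ and $v$. At a vertex with $k\ge1$ improving directions, an iteration of RMSA($\rho$) switches a given single improving direction with probability

$$\frac{\rho(1-\rho)^{k-1}}{1-(1-\rho)^k}.$$

This tends to $1/k$ as $\rho\to0$. So the transition probabilities of the iterations converge to those of the RSSA.

Every iteration increases $f$, so $T(v)$ is a polynomial in these probabilities and converges as well. Now use Theorem 3.4 and $b(\rho)\to5/4$. □

The base $5/4$ does not require the switched sets to be small. The USSA switches half of the improving directions in an average trial, just as the RMSA does.

**Theorem 4.2** *From any vertex of any $n$-dimensional CUPBF, the USSA makes at most $(5/4)^n\,2^{O(n^{2/3}\log n)}$ iterations in expectation.*

**Proof.** Let $n\ge8$, $\rho=n^{-1/3}$ and $t_0=\lceil n^{2/3}\rceil$. Take $\mu$ as in the proof of Theorem 3.4. Run RMSA($\rho$) from $v$, and let $t<t_0$ satisfy (7). By (3), the right-hand side of (7) is at least $-2n^{2/3}$.

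At a vertex with $k$ improving directions, the USSA chooses a given $j$-element set of them with probability

$$\frac1{(k+1)\binom kj}\ \ge\ \frac{\rho^j(1-\rho)^{k-j}}{n+1}.$$

Let $\pi$ be the law of $X_t$, and let $p_{v,t}$ refer to the USSA. Then $\pi\le(n+1)^tp_{v,t}$ pointwise, so $D(\pi\|p_{v,t})\le t\log(n+1)$.

Lemma 3.3 therefore applies to the USSA with $m=n^{2/3}$ and $K=n^{2/3}(2+\log(n+1))$. By (3), the total weight is at most $(5/4)^n3^{n^{2/3}}$. □

## 5 The Original Random Multiple Switches Algorithm

At $\rho=1/2$, Theorem 3.4 gives the base $1+2/(3\sqrt3)=1.3849\ldots$. Although the constant in Lemma 3.2 is best possible, this base is not.

The reason is that the RMSA occasionally behaves like RMSA($1/2-x$) for a while. For small $x$, the gain in $c_\rho$ is linear in $x$, while the cost in relative entropy is quadratic. The numerical improvement below is small, but it shows that $b(1/2)$ is not the true growth rate.

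**Theorem 5.1** *From any vertex of any $n$-dimensional CUPBF, the RMSA makes $O(n^22^{0.4688n})=O(1.384^n)$ iterations in expectation.*

**Proof.** We use four switching probabilities, with the following parameters.

| $j$ | $I_j$ | $\rho_j$ | $\ell_j$ | $a_j$ | $s_j$ |
|---|---|---|---|---|---|
| 0 | $[0,0.359)$ | 0.5 | 0 | 1.3774 | 1.5 |
| 1 | $[0.359,0.370)$ | 0.495 | 0.03 | 1.3814 | 1.45 |
| 2 | $[0.370,0.384)$ | 0.49 | 0.06 | 1.3854 | 1.38 |
| 3 | $[0.384,1]$ | 0.48 | 0.12 | 1.3929 | 1.225 |

Let $\Delta$ be the continuous function on $[0,1]$ with $\Delta(0)=0$ and slope $\ell_j$ on $I_j$. It is convex, with $\Delta(0.359)=0$, $\Delta(0.370)=0.00033$ and $\Delta(0.384)=0.00117$. Put

$$c_j=c_{\rho_j},\qquad\beta_j=\beta_{\rho_j},\qquad\gamma_j=1-h(\rho_j),\qquad L_j=\log(1+2^{-s_j}).$$

Direct evaluation gives the following bounds.

| $j$ | $c_j\ge$ | $\beta_j\le$ | $\gamma_j\le$ | $L_j\le$ | $s_j/a_j\le$ |
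|---|---|---|---|---|---|
| 0 | 1.37744 | 0.585 | 0 | 0.43676 | 1.08901 |
| 1 | 1.38534 | 0.599 | 0.000073 | 0.44999 | 1.04966 |
| 2 | 1.39319 | 0.613 | 0.000289 | 0.46908 | 0.99611 |
| 3 | 1.40876 | 0.641 | 0.001155 | 0.51380 | 0.87947 |

From these we get, for each $j$,

$$c_j\ge a_j,\qquad \ell_j(c_j-a_j)\ge(1+\beta_j)\gamma_j, \tag{8}$$

$$L_j+(s_j/a_j-1)\eta+\Delta(\eta)\le0.46876\qquad\text{for }\eta\in I_j. \tag{9}$$

To check (9), note that its left-hand side is linear on $I_j$. It increases for $j\le2$ and decreases for $j=3$. So it suffices to evaluate it at $\eta=0.359,\ 0.370,\ 0.384,\ 0.384$ for $j=0,1,2,3$. The values are at most $0.46872,\ 0.46870,\ 0.46876,\ 0.46869$.

*An auxiliary process.* Fix $v$ and put $X_0=v$. Given the law of $X_t$, let

$$\eta_t=H(X_t)/n,\qquad\kappa_t=\mathbb E|S(X_t)|/n.$$

Choose $j$ with $\eta_t\in I_j$, and obtain $X_{t+1}$ from $X_t$ by one trial of RMSA($\rho_j$). The index $j$ depends only on the law of $X_t$, so it is not random. Put $\delta_0=0$ and $\delta_{t+1}=\delta_t+\gamma_j\kappa_t$.

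At a vertex $x$, a trial of RMSA($\rho_j$) has relative entropy $\gamma_j|S(x)|$ with respect to a trial of the RMSA. By the chain rule, the path $(X_0,\dots,X_t)$ has relative entropy $n\delta_t$ with respect to the path of the RMSA. Keeping only the endpoint cannot increase it. So the law $\pi_t$ of $X_t$ satisfies $D(\pi_t\|p_{v,t})\le n\delta_t$.

*Finding a good time.* We claim that some $t\le10^5$ satisfies

$$h(\kappa_t)-\eta_t+\delta_t\le0.4688. \tag{10}$$

Suppose not. We show by induction that $\delta_t\le\Delta(\eta_t)$ and $\eta_{t+1}\ge\eta_t+10^{-5}$ for all $t\le10^5$. The first inequality holds at $t=0$. Assume it holds at $t$, and let $\eta_t\in I_j$.

Gibbs' inequality gives $h(\kappa)\le L_j+s_j\kappa$ for all $\kappa\in[0,1]$. Combining this with the failure of (10), and then with (9), we get

$$L_j+s_j\kappa_t\ >\ 0.4688+\eta_t-\Delta(\eta_t)\ \ge\ L_j+\frac{s_j}{a_j}\eta_t+4\cdot10^{-5}.$$

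Since $a_j/s_j>1/2$, it follows that $a_j\kappa_t>\eta_t+2\cdot10^{-5}$. Lemma 3.2 now gives

$$(1+\beta_j)(\eta_{t+1}-\eta_t)\ \ge\ c_j\kappa_t-\eta_t\ \ge\ (c_j-a_j)\kappa_t+2\cdot10^{-5}.$$

By (8) and $\beta_j<1$, this implies both $\eta_{t+1}-\eta_t\ge10^{-5}$ and $\ell_j(\eta_{t+1}-\eta_t)\ge\gamma_j\kappa_t$. By convexity,

$$\Delta(\eta_{t+1})\ge\Delta(\eta_t)+\ell_j(\eta_{t+1}-\eta_t)\ge\delta_t+\gamma_j\kappa_t=\delta_{t+1}.$$

This completes the induction. But then $\eta_{10^5+1}>1$, which is impossible. The claim follows.

*Applying Lemma 3.3.* Take $\mu(w)=1/\binom n{|S(w)|}$. Since $S$ is a bijection, the total weight is $n+1$. Its ratio to the smallest weight is at most $(n+1)2^n\le5^n$.

The bound $\binom nk\le2^{nh(k/n)}$ and the concavity of $h$ give $\mathbb E\log\mu(X_t)\ge-nh(\kappa_t)$. By (10), Lemma 3.3 applies with $X=X_t$, $m=10^5$ and $K=0.4688n$. Hence $T(v)=O(n^22^{0.4688n})$. Finally, $\log1.384>0.46884$. □

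## 6 The RMSA with Random Sampling

Björklund et al. (2002, Section 5) evaluate $M$ random vertices and start the RMSA from the best of them. With a suitable $M$ they obtain $O(2^{0.46n})$. Kalyanakrishnan, Misra & Gopalan (2016) use a similar initialization for policy iteration.

The first inequality of Theorem 3.4 involves only vertices at least as good as the initial one, so it combines directly with sampling.

**Theorem 6.1** *Sample $M=\lceil(62/27)^{n/3}\rceil$ vertices of an $n$-dimensional CUPBF uniformly and independently, and run the RMSA from the best one. The expected total number of samples and iterations is*

$$O\big(n^3(62/27)^{n/3}\big)=O(2^{0.4n})=O(1.32^n).$$

**Proof.** Let $v$ be the best sample, and let $N$ be the number of vertices $w$ with $f(w)\ge f(v)$. The $j$-th lowest vertex is counted with probability $(j/2^n)^M$. Since $M\le2^n$,

$$\mathbb EN=\sum_{j=1}^{2^n}(j/2^n)^M\le\frac{2^n}{M+1}+1\le\frac{2^{n+1}}M.$$

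At $\rho=1/2$ we have $2^{-2c_\rho}=4/27$. Theorem 3.4, the Cauchy-Schwarz inequality and (1) give

$$T(v)\le18n^3\sqrt{N\,(31/27)^n}.$$

By the concavity of the square root,

$$\mathbb E\,T(v)\le18n^3\sqrt{2(62/27)^n/M}\le26n^3(62/27)^{n/3}.$$

It remains to add $M$ and to note that $(62/27)^{1/3}<1.3194<2^{0.4}$. □

## 7 Conclusions

1. For every switching probability $0<\rho<1$, the expected number of iterations of RMSA($\rho$) is at most $18n^3b(\rho)^n$. The base decreases to $5/4$ as $\rho$ decreases to $0$.

2. The base $5/4$ holds for the RSSA up to a polynomial factor, and for the USSA up to a subexponential factor. In earlier work the RSSA had a weaker upper bound than the RMSA; it now has the stronger one. This compares upper bounds only and does not separate the two algorithms.

3. The original RMSA makes $O(1.384^n)$ iterations in expectation. With initial sampling, the expected total number of samples and iterations is $O(1.32^n)$.

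4. All these bounds are exponential, so they remain weaker than the bound for the Kalai-Ludwig algorithm. We leave open the exact growth rates, and in particular whether $5/4$ is the right base for the RSSA.
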